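# Boosting with Oblique Trees and with Balls: The Exact γ-VC Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\gamma$-VC dimension measures how many points can be labeled arbitrarily by boosting a base class with edge $\gamma$. For halfspaces in $\mathbb R^d$ it has order $\gamma^{-2d/(d+1)}$. For decision trees, majority votes of halfspaces and balls, the known upper bounds exceed this order by a logarithmic factor, which comes from a long-standing gap in combinatorial discrepancy. We close the gap in every dimension $d\ge2$ and find that the answer depends on curvature. Oblique trees and majority votes of any fixed size have $\gamma$-VC dimension of order $\gamma^{-2d/(d+1)}$. A single ball gives the larger order $(\gamma^{-2}\log(1/\gamma))^{d/(d+1)}$. In a second step we let the number $k$ of splits or votes grow and determine the joint dependence on $k$ and $\gamma$ up to a logarithm. We deduce exact entropy and minimax rates for the corresponding ensembles, and we show that the combinatorial discrepancy of discs has order $n^{1/4}\sqrt{\log n}$.

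**Mathematics Subject Classification** 68Q32 · 11K38 · 52C45 · 41A46 · 62G08

## 1 Introduction

Boosting combines simple hypotheses, each slightly better than random guessing, into an accurate predictor [FS97]. Its guarantees assume that such a hypothesis exists for every reweighting of the data. To understand a boosting method one therefore has to know how many labelings satisfy this assumption for the chosen base class. Alon, Gonen, Hazan and Moran [AGHM21] introduced the following parameter for this purpose.

**Definition 1.1 ($\gamma$-VC Dimension).** Let $\mathcal H\subseteq\{\pm1\}^X$ and $\gamma>0$. A finite set $P\subseteq X$ is *$\gamma$-shattered* if for every $y\in\{\pm1\}^P$ and every probability vector $p$ on $P$ there is $h\in\mathcal H\cup-\mathcal H$ with
$$\sum_{x\in P}p_xy_xh(x)\ge\gamma .$$
The largest size of a $\gamma$-shattered set is denoted by $\mathrm{VC}_\gamma(\mathcal H)$.

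This number is the VC dimension of the partial concept class of weighted votes with margin $\gamma$. It therefore determines the optimal sample complexity of learning under the weak learning assumption [AHHM21, ACSZ23].

It was shown in [AGHM21] that halfspaces in $\mathbb R^d$ have $\gamma$-VC dimension of order $\gamma^{-2d/(d+1)}$, and that decision stumps have order $1/\gamma$ for fixed $d$. That paper asks how the parameter behaves under natural operations on the base class, in particular under $k$-wise majority votes. The subject was recently taken up by da Cunha, Larsen and Zou [CLZ26], whose results include the lower bound $\gamma^{-1}\log^{(d-1)/2}(1/\gamma)$ for axis-parallel boxes.

The central tool for geometric classes is discrepancy, because every two-coloring of a $\gamma$-shattered set of $n$ points has discrepancy at least $\gamma n$. Two general upper bounds are available.

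- If the primal shatter function is $O(m^d)$, the discrepancy is $O(n^{1/2-1/(2d)})$ [Mat95]. This is sharp for halfspaces [Ale90, CMS95].
- If the dual shatter function is $O(m^d)$, the discrepancy is $O(n^{1/2-1/(2d)}\sqrt{\log n})$ [MWW93]. The same factor appears in Beck's earlier bounds for the Lebesgue measure [Bec87].

Trees, votes and balls in $\mathbb R^d$ have more than $d$ parameters, so only the second bound gives the right exponent. For each of these classes, the known results yield
$$\gamma^{-\frac{2d}{d+1}}\ \lesssim\ \mathrm{VC}_\gamma\ \lesssim\ \big(\gamma^{-2}\log(2/\gamma)\big)^{\frac d{d+1}}. \tag{1.1}$$
The factor $\sqrt{\log n}$ is necessary for certain abstract set systems [Mat97, ARS99]. To our knowledge it has remained open whether it is necessary for discs, or for polytopes with a bounded number of facets; see [Mat99] for an account.

### 1.1 Contribution and Outline

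We determine which side of (1.1) is correct. Throughout, $d\ge2$ and $0<\gamma\le1$. Let $\mathcal T_{d,k}$ be the class of *oblique decision trees* on $\mathbb R^d$ with at most $k$ internal nodes. Each node tests a halfspace, and each leaf carries a label $\pm1$. For odd $k$, let $\mathcal M_{d,k}$ be the class of majority votes of $k$ halfspaces. For these classes the logarithm can be removed.

**Theorem 1.2 (Flat Boundaries).** Let $\mathcal H$ be $\mathcal T_{d,k}$, $\mathcal M_{d,k}$, or the class of all Boolean functions of $k$ halfspaces. Then, with constants depending only on $d$ and $k$,
$$\mathrm{VC}_\gamma(\mathcal H)\asymp\gamma^{-\frac{2d}{d+1}}.$$

The general statement, for abstract base classes, is Theorem 3.2. For balls the logarithm is necessary.

**Theorem 1.3 (Curved Boundaries).** Let $\mathcal H$ be the class of Euclidean balls in $\mathbb R^d$. Then
$$\mathrm{VC}_\gamma(\mathcal H)\asymp\big(\gamma^{-2}\log(2/\gamma)\big)^{\frac d{d+1}}.$$
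The same holds, with constants depending on $d,k,D$, for every class that contains the balls and consists of Boolean combinations of $k$ polynomial inequalities of degree at most $D$.

Thus, for small $\gamma$, one spherical split shatters more points than oblique trees of any fixed size. Our third result describes the effect of a growing size.

**Theorem 1.4 (Dependence on the Size).** Let $\mathcal H$ be $\mathcal T_{d,k}$ or $\mathcal M_{d,k}$, and put
$$\Psi=\min\Big\{\Big(\frac k\gamma\Big)^{\frac{2d}{d+1}},\ \frac k{\gamma^2}\Big\},\qquad \Lambda=\min\{k\log(2k),\ \log(2k/\gamma)\}.$$
Then $\Psi\lesssim\mathrm{VC}_\gamma(\mathcal H)\lesssim\Lambda\Psi$, with constants depending only on $d$. In the plane,
$$\mathrm{VC}_\gamma(\mathcal T_{2,k})\asymp(k/\gamma)^{4/3}\qquad\text{for all }1\le k\le\gamma^{-2}.$$

Up to the factor $\Lambda$, using $k$ splits or votes has the same effect as dividing the required edge by $k$. The growth in $k$ is superlinear until $k$ reaches $\gamma^{-2/(d-1)}$, and linear afterwards.

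Our analysis has three limits. We do not track the dependence of the constants on $d$. For growing $k$, we remove the factor $\Lambda$ only in the stated planar range. Finally, our lower bound for balls concerns combinatorial discrepancy and does not decide the analogous question for the Lebesgue measure.

Section 2 collects the tools. Section 3.1 proves the upper bounds, and Section 3.2 constructs the oscillating functions on which the lower bounds rest. Balls are treated in Section 3.3, and trees and votes in Section 3.4. Section 4 contains the consequences for discrepancy, entropy and regression. Three auxiliary lemmas are proved in the appendix.

### 1.2 Notation

A set is identified with the function that equals $+1$ on it and $-1$ elsewhere, while $\mathbf 1_A$ is the usual indicator. We write $\mathcal H|_P\subseteq\mathbb R^P$ for the set of restrictions to $P$, and $\operatorname{aco}$ for the convex hull of a set and its negative. On a finite set, open and closed halfspaces have the same restrictions, and these include both constants.

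The coordinate projection onto $\mathbb R^S$ is $\pi_S$, and $[R]=\{1,\dots,R\}$. The letter $g$ denotes a standard Gaussian vector, and $\ell(F)=\mathbb E\sup_{z\in F}\langle g,z\rangle$. Logarithms are natural. Constants depend only on $d$ unless stated otherwise, and may change from line to line.

## 2 Preliminaries

### 2.1 Shattering, Convex Hulls and Discrepancy

For $w\in\mathbb R^P$ let $\|w\|_{\mathcal H}=\max_{h\in\mathcal H|_P}|\langle w,h\rangle|$. Then
$$P\text{ is }\gamma\text{-shattered}\iff\|w\|_{\mathcal H}\ge\gamma\|w\|_1\ \text{ for all }w\iff[-\gamma,\gamma]^P\subseteq\operatorname{aco}(\mathcal H|_P). \tag{2.1}$$
The first equivalence follows by writing $w_x=\|w\|_1p_xy_x$, and the second by comparing support functions. Subsets of $\gamma$-shattered sets are $\gamma$-shattered, and so is every single point.

We put $\operatorname{disc}(P,\mathcal H)=\min_{\chi\in\{\pm1\}^P}\|\chi\|_{\mathcal H}$. If a member of $\mathcal H$ contains $P$, this agrees with the usual discrepancy of a set system up to a factor $3$. By (2.1),
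$$P\text{ is }\gamma\text{-shattered}\ \Longrightarrow\ \gamma|P|\le\operatorname{disc}(P,\mathcal H). \tag{2.2}$$

### 2.2 Shatter Functions

The primal shatter function $\Pi_{\mathcal B}(m)$ is the largest size of $\mathcal B|_P$ with $|P|\le m$. The dual shatter function $\Pi^*_{\mathcal B}(m)$ is the largest number of vectors $(h_1(x),\dots,h_m(x))$, $x\in X$, for $h_1,\dots,h_m\in\mathcal B$.

Both are $O(m^d)$ for halfspaces, and also for balls of one fixed radius. For polynomial inequalities of bounded degree in $\mathbb R^d$, the dual function is $O(m^d)$ and the primal function is bounded by a polynomial [Mat99, Chapter 5].

**Proposition 2.1.** Let $P$ have $n\ge2$ points. In (i) and (ii), $C$ depends only on $d$ and $C_0$.

(i) *Packing* ([Hau95], [Mat99, Chapter 5]). Suppose $\Pi_{\mathcal B}(m)\le C_0m^d$ for all $m$, and $0<\delta\le n$. A subset of $\mathcal B|_P$ with pairwise Hamming distances greater than $\delta$ has at most $C(n/\delta)^d$ elements.

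(ii) *Matching* ([CW89, Hau95], [Mat99, Chapter 5]). Suppose $\Pi^*_{\mathcal B}(m)\le C_0m^d$ for all $m$. There are $\lfloor n/2\rfloor$ disjoint pairs in $P$ such that each $h\in\mathcal B$ separates at most $Cn^{1-1/d}$ of them.

(iii) *Dudley's bound* ([Ver18, Chapter 8]). If a family $\mathcal F$ of subsets of $[m]$ has VC dimension at most $V$, then $\mathbb E\max_{A\in\mathcal F}|\sum_{i\in A}g_i|\le C\sqrt{(V+1)m}$ with an absolute constant $C$. The same holds for independent random signs.

### 2.3 Gaussian Measure and Volume

We use three standard inequalities.

- *Gaussian correlation* [Roy14]. For finitely many closed symmetric convex sets $K_i$, we have $\mathbb P(g\in\bigcap_iK_i)\ge\prod_i\mathbb P(g\in K_i)$.
- *Gaussian concentration* [AGM15]. If $\varphi$ is $L$-Lipschitz, then $\mathbb P(\varphi(g)>\mathbb E\varphi(g)+Lt)\le e^{-t^2/2}$.
- *Urysohn's inequality* [AGM15]. A compact convex set $K\subseteq\mathbb R^s$ satisfies $\operatorname{vol}(K)^{1/s}\le C\ell(K)/s$, with an absolute constant $C$.

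The next lemma is due to Gluskin [Glu89] and Giannopoulos [Gia97].

**Lemma 2.2 (Partial Coloring).** Let $K\subseteq\mathbb R^r$ be closed, symmetric and convex, with $\mathbb P(g\in K)\ge e^{-r/8}$. Then $2K$ contains a vector in $\{0,\pm1\}^r$ with more than $r/10$ nonzero entries.

For the lower bounds we have to find a cube in a coordinate projection. The passage from volume to such cubes goes back to Pajor [Paj85] and was developed by Rudelson and Vershynin [RV06]. We need the following form, which loses no logarithm.

**Lemma 2.3 (From Volume to Cubes).** Let $F\subseteq\mathbb R^N$ be compact, symmetric and convex. Suppose that, for some $\kappa,\tau>0$,
$$\operatorname{vol}(F+[0,\tau]^N)\ge e^{2\kappa N}\tau^N\qquad\text{and}\qquad\ell(F)\le\tau N .$$
Then there is $S\subseteq[N]$ with $|S|\ge c\kappa^3N$ and $\pi_SF\supseteq[-\kappa\tau/8,\kappa\tau/8]^S$, where $c>0$ is absolute.

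Both lemmas are proved in the appendix.

## 3 The γ-VC Dimension of Geometric Base Classes

### 3.1 Upper Bounds for Aggregated Classes

For a base class $\mathcal B$ and a family $\mathcal A$ of maps $\{\pm1\}^k\to\{\pm1\}$, let
$$\mathcal A\circ\mathcal B=\{A(h_1,\dots,h_k):A\in\mathcal A,\ h_i\in\mathcal B\},\qquad V=k\log(2k)+\log|\mathcal A| .$$
Majority votes have $|\mathcal A|=1$. For trees we number the internal nodes in preorder, and counting shapes and leaf labels gives $|\mathcal A|\le8^{k+1}$. In both cases $V\lesssim k\log(2k)$.

In this subsection $\mathcal H=\mathcal A\circ\mathcal B$ and $\Pi^*_{\mathcal B}(m)\le C_0m^d$, and constants may depend on $C_0$. Fix a set $P$ of $n\ge2$ points. Let $E$ be the matching from Proposition 2.1(ii), with pairs $e=(e^+,e^-)$, and put $\delta=n^{1-1/d}$. Define
$$\partial f(e)=\tfrac12\big(f(e^+)-f(e^-)\big),\qquad Z(h)=\operatorname{supp}\partial h .$$
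Then $|Z(h)|\le C\delta$ for $h\in\mathcal B$. If $f=A(h_1,\dots,h_k)$, then $\partial f$ vanishes outside $\bigcup_iZ(h_i)$.

We first recall the bound of Matoušek, Welzl and Wernisch.

**Lemma 3.1 ([MWW93]).** We have $\operatorname{disc}(P,\mathcal H)\lesssim\big(k\,n^{1-1/d}\log(2\Pi_{\mathcal H}(n))\big)^{1/2}$.

*Proof.* Color $e^\pm$ by $\pm\varepsilon_e$ with independent random signs $\varepsilon_e$, and color an unmatched point arbitrarily. Up to an error of $1$, the sum against $f$ is $2\langle\varepsilon,\partial f\rangle$. This has at most $Ck\delta$ nonzero terms. Hoeffding's inequality and a union bound give the claim. ∎

To remove the logarithm, we combine the matching with the chaining of [Mat95]. We chain only in the base class, which is small enough. The aggregation is absorbed into one convex constraint for each link of the chain.

**Theorem 3.2.** Suppose that both $\Pi_{\mathcal B}(m)$ and $\Pi^*_{\mathcal B}(m)$ are at most $C_0m^d$. Then every set $P$ of $n$ points satisfies
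$$\operatorname{disc}(P,\mathcal H)\lesssim k\sqrt V\,n^{\frac12-\frac1{2d}} .$$
Consequently $\mathrm{VC}_\gamma(\mathcal H)\lesssim(k^2V/\gamma^2)^{d/(d+1)}$.

*Proof.* We may assume $n\ge2$. The proof has four steps:

1. decompose the sets $Z(h)$ along a chain of nets;
2. write $\partial f$ as a sum of links multiplied by functions of low complexity;
3. bound the Gaussian measure of the resulting constraints;
4. extract a coloring.

**Chaining.** Choose $J$ with $2^{-J}\delta<1$. For $0\le j\le J$, let $\mathcal N_j$ be a maximal subset of $\mathcal B|_P$ with pairwise Hamming distances greater than $2^{-j}\delta$. Then $\mathcal N_J=\mathcal B|_P$, and Proposition 2.1(i) gives
$$|\mathcal N_j|\le Cn2^{jd}.$$
For $j\ge1$, assign to each $h\in\mathcal N_j$ a parent $h'\in\mathcal N_{j-1}$ at distance at most $2^{1-j}\delta$. Define the links
$$\zeta_{0,h}=\mathbf 1_{Z(h)},\qquad \zeta_{j,h}=\mathbf 1_{Z(h)}-\mathbf 1_{Z(h')}\quad(j\ge1).$$
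For $j\ge1$, a pair lies in the support of $\zeta_{j,h}$ only if $h$ and $h'$ differ at one of its points. Hence every link of level $j$ has values in $\{0,\pm1\}$ and support of size at most $\rho_j:=C2^{-j}\delta$. By telescoping, each $\mathbf 1_{Z(h)}$ is a sum of one link from every level.

**Decomposition.** For $f=A(h_1,\dots,h_k)$ we have
$$\partial f=\sum_{i=1}^k\varphi_i\mathbf 1_{Z(h_i)},\qquad \varphi_i=\partial f\cdot\prod_{l<i}\big(1-\mathbf 1_{Z(h_l)}\big). \tag{3.1}$$
Let $\Phi\subseteq\{0,\pm1\}^E$ be the set of all functions $\varphi_i$ that arise in this way. The restriction of $\varphi_i$ to $m$ pairs is determined by $i$, by $A$, and by the values of $h_1,\dots,h_k$ at $2m$ points. There are thus at most $k|\mathcal A|(C_0(2m)^d)^k$ such restrictions.

This number is less than $2^m$ once $m>CV$. The set systems $\{\varphi=1\}$ and $\{\varphi=-1\}$, $\varphi\in\Phi$, therefore have VC dimension at most $CV$. Applying Proposition 2.1(iii) on the support of a link gives
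$$\mathbb E\max_{\varphi\in\Phi}|\langle g,\varphi\zeta_{j,h}\rangle|\le C_1\sqrt{V\rho_j}.$$

**Gaussian measure.** Let $t_j=C_2(j+1)$ with $C_2\ge2$, and put
$$K_{j,h}=\Big\{z\in\mathbb R^E:\ \max_{\varphi\in\Phi}|\langle z,\varphi\zeta_{j,h}\rangle|\le\sqrt{\rho_j}\,\big(C_1\sqrt V+t_j\big)\Big\}.$$
This set is closed, symmetric and convex. The maximum is a $\sqrt{\rho_j}$-Lipschitz function of $z$, so
$$\mathbb P(g\in K_{j,h})\ge1-e^{-t_j^2/2}\ge\exp\big(-2e^{-t_j^2/2}\big).$$
Let $K$ be the intersection of all $K_{j,h}$. By the Gaussian correlation inequality,
$$\mathbb P(g\in K)\ge\exp\Big(-Cn\sum_{j\ge0}2^{jd}e^{-t_j^2/2}\Big)\ge e^{-|E|/8},$$
provided that $C_2$ is large enough. Here we used $|E|\ge n/3$.

**The coloring.** By (3.1) and the telescoping identity, all $z\in K$ and $f\in\mathcal H$ satisfy
$$|\langle z,\partial f\rangle|\le k\sum_{j\ge0}\sqrt{\rho_j}\,\big(C_1\sqrt V+t_j\big)\lesssim k\sqrt{V\delta}.$$
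Take $z\in2K$ from Lemma 2.2. Set $\chi(e^\pm)=\pm z_e$, and $\chi=0$ at an unmatched point. This colors at least $n/15$ points, and $\|\chi\|_{\mathcal H}\lesssim k\sqrt V\,n^{1/2-1/(2d)}$.

We repeat the construction on the uncolored points until at most one remains. The errors form a geometric series, which proves the discrepancy bound. The second claim follows from (2.2). ∎

### 3.2 Oscillating Layers on a Grid

We split the variables as $(x,y)\in\mathbb R^{d-1}\times\mathbb R$. For a large integer $R$ let
$$P_R=[R]^{d-1}\times\{y\in\mathbb Z:|y|\le4dR\},\qquad N=|P_R|\asymp R^d,\qquad\sigma=R^{(d-1)/2}.$$
Fix a real even Schwartz function $\psi$ with $\|\psi\|_2=1$ whose Fourier transform $\hat\psi(\theta)=\int\psi(t)e^{-2\pi i\theta t}dt$ is supported in $1/8\le|\theta|\le1/4$. We consider the polynomials
$$q(x)=c+b\cdot x-\lambda|x|^2,\qquad c\in[R],\quad b\in[0,1]^{d-1},\quad 0\le\lambda\le2/R .$$
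Each of them defines a *layer* $a_q\in\mathbb R^{P_R}$, which oscillates across the graph of $q$. The layers and their normalized correlations are
$$a_q(x,y)=\psi(y-q(x)),\qquad G(q,q')=\sigma^{-2}\langle a_q,a_{q'}\rangle .$$

**Lemma 3.3 (Correlations).** For all sufficiently large $R$ the following hold.

(a) $3/4\le G(q,q)\le1$.

(b) Fix $q'$ and $\lambda$. Then $\sum_{c\in[R]}G(q,q')^2\le C$ for every $b$. The average of this sum over $b\in[0,1]^{d-1}$ is at most $CR^{1-d}$.

(c) $|G(q,q')|\le CR^{-1}|\lambda-\lambda'|^{-1/2}$.

*Proof.* Let $\tilde G$ be defined like $G$, but with $y$ running over all of $\mathbb Z$. We have $|q(x)|\le2dR$ on $[R]^{d-1}$, so the rapid decay of $\psi$ gives $|G-\tilde G|\le CR^{-d}$. This error is negligible in (b) and (c).

The numbers $\psi(y-u)$, $y\in\mathbb Z$, are the Fourier coefficients of $\hat\psi(\theta)e^{2\pi i\theta u}$ on $[-\frac12,\frac12]$. Parseval's identity in $y$ therefore yields
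$$\tilde G(q,q')=\int\hat\psi(\theta)^2e^{2\pi i\theta(c-c')}\prod_{l=1}^{d-1}S_\theta(\lambda-\lambda',b_l-b_l')\,d\theta, \tag{3.2}$$
where
$$S_\theta(\mu,\beta)=\frac1R\sum_{m=1}^Re^{2\pi i\theta(\beta m-\mu m^2)} .$$
In particular $G(q,q)\le\tilde G(q,q)=1$, which gives (a).

Parseval's identity in $c$ gives
$$\sum_{c\in\mathbb Z}\tilde G(q,q')^2=\int\hat\psi(\theta)^4\prod_l|S_\theta(\lambda-\lambda',b_l-b_l')|^2\,d\theta .$$
This is at most $C$, because $|S_\theta|\le1$. As a function of $\beta$, the sum $S_\theta$ has period $1/|\theta|\in[4,8]$ and mean square $1/R$. The integral of $|S_\theta|^2$ over an interval of length one is thus at most $8/R$. This proves (b).

For (c) we use van der Corput's second derivative test [GK91, Theorem 2.2]. It bounds an exponential sum of length $R$, whose phase has constant second derivative $\pm2\pi\rho$, by $C(R\rho^{1/2}+\rho^{-1/2})$. Here $\rho=2|\theta||\lambda-\lambda'|\le1/R$, so the second term dominates. We apply this to one factor in (3.2) and bound the others by $1$. ∎

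### 3.3 Lower Bound for Balls

By Lemma 3.3(c), layers with different curvatures are almost orthogonal. This gives polynomially more than $N$ almost orthogonal vectors in $\mathbb R^N$. A combination of only $N/\log N$ of them then carries on the order of $N$ bits.

The way we recover these bits by correlation is borrowed from the average-case analysis of thresholding [SV07] and from sparse superposition codes [JB14]. We use it to estimate a volume.

**Theorem 3.4.** For every sufficiently large $R$ there is a set of at least $cR^d$ points in $\mathbb R^d$ that is $\gamma$-shattered by balls with
$$\gamma=cR^{-\frac{d+1}2}\sqrt{\log R}.$$

*Proof.* We proceed in five steps:

1. select a dictionary of almost orthogonal layers;
2. count the sparse combinations that can be told apart;
3. derive a lower bound on a volume;
4. extract a set that is shattered by paraboloids;
5. replace the paraboloids by balls.

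**The dictionary.** Draw $M_0=\lceil R^{d+1/2}\rceil$ polynomials $q_i$ independently, with $(c,b,\lambda)$ uniform in $[R]\times[0,1]^{d-1}\times[1/R,2/R]$. Write $G_{ij}=G(q_i,q_j)$ and $\eta=(\log N)^{-2}$.

Let $j\ne i$. By Lemma 3.3(b), we have $\mathbb E[G_{ij}^2\mid q_i,\lambda_j]\le CR^{-d}$. By Lemma 3.3(c), the event $|G_{ij}|>\eta$ forces $|\lambda_i-\lambda_j|\le C\eta^{-2}R^{-2}$, which has probability at most $C\eta^{-2}R^{-1}$. Chebyshev's inequality, applied conditionally on $q_i$ and $\lambda_j$, now gives
$$\mathbb P(|G_{ij}|>\eta)\le C\eta^{-4}R^{-d-1}.$$

Fix $i$. For large $R$, a union bound shows that $\max_{j\ne i}|G_{ij}|\le\eta$ with probability at least $3/4$. By Markov's inequality, $\sum_{j\ne i}G_{ij}^2\le4CM_0R^{-d}$ with probability at least $3/4$. For some outcome, both events therefore hold for $M\ge M_0/2$ indices.

We keep these indices and call the layers $a_1,\dots,a_M$. With $\alpha=1/(4d)$ and a constant $C_1\ge1$, they satisfy
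$$N^{1+\alpha}\le M\le N^2,\qquad\max_{j\ne i}|G_{ij}|\le\eta,\qquad\sum_{j\ne i}G_{ij}^2\le C_1\frac MN. \tag{3.3}$$
Put $F=\operatorname{aco}\{a_1,\dots,a_M\}$.

**Sparse combinations.** Let
$$c_0=\frac1{768C_1},\qquad s=\frac{c_0N}{\log N},\qquad p=\frac sM\le N^{-\alpha}.$$
Draw $v\in\{0,\pm1\}^M$ with independent entries, each sign having probability $p/2$. The sum $\sum_{j\ne i}G_{ij}v_j$ is centered. By (3.3), its variance is at most $C_1c_0/\log N$ and its terms are bounded by $\eta$. For large $N$, Bernstein's inequality gives
$$\mathbb P\Big(\Big|\sum_{j\ne i}G_{ij}v_j\Big|>\frac18\Big)\le2\exp\Big(-\frac{1/128}{C_1c_0/\log N+\eta/24}\Big)\le2N^{-3}.$$
Let $\mathcal V$ be the set of all $v$ such that
$$\frac s2\le\|v\|_1\le2s\qquad\text{and}\qquad\Big|\sum_{j\ne i}G_{ij}v_j\Big|\le\frac18\ \text{ for all }i .$$
By Chebyshev's inequality for $\|v\|_1$ and a union bound over $i$, the set $\mathcal V$ has probability at least $1/2$. Each of its elements has probability at most $p^{s/2}\le e^{-\alpha c_0N/2}$. Hence
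$$|\mathcal V|\ge\tfrac12e^{\alpha c_0N/2}. \tag{3.4}$$

For $v\in\mathcal V$, the vector $z_v=(2s)^{-1}\sum_jv_ja_j$ lies in $F$. If $v,v'\in\mathcal V$ differ at the index $i$, then Lemma 3.3(a) gives
$$|\langle a_i,z_v-z_{v'}\rangle|\ge\frac{\sigma^2}{2s}\Big(\frac34-\frac14\Big)=\frac{\sigma^2}{4s}. \tag{3.5}$$

**Volume.** Set
$$\tau=\frac\sigma{8s\sqrt{\log M}}\asymp R^{-\frac{d+1}2}\sqrt{\log R},$$
$$U=\Big\{u\in[-\tfrac\tau2,\tfrac\tau2]^N:\ |\langle a_i,u\rangle|<\frac{\sigma^2}{8s}\text{ for all }i\Big\}.$$
Since $\|a_i\|_2\le\sigma$, Hoeffding's inequality shows that each constraint removes at most a fraction $2M^{-2}$ of the cube. Thus $\operatorname{vol}(U)\ge\tau^N/2$.

By (3.5), the sets $z_v+U$ with $v\in\mathcal V$ are pairwise disjoint. Together with (3.4), this gives for large $N$
$$\operatorname{vol}(F+[0,\tau]^N)\ge\tfrac14e^{\alpha c_0N/2}\tau^N\ge e^{2\kappa N}\tau^N,\qquad\kappa=\alpha c_0/8 .$$
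The usual bound for a maximum of Gaussian variables gives
$$\ell(F)\le2\sigma\sqrt{\log M}=16\tau s\log M\le32c_0\tau N\le\tau N .$$

**Shattering by paraboloids.** Lemma 2.3 provides $S\subseteq P_R$ with $|S|\gtrsim N$ and $\pi_SF\supseteq[-\kappa\tau/8,\kappa\tau/8]^S$. Let $\mathcal Q$ be the class of the sets
$$h_q=\{(x,y):y\le q(x)\},\qquad q(x)=c+b\cdot x-\lambda|x|^2,$$
where now $c\in\mathbb R$, while $b\in[0,1]^{d-1}$ and $\lambda\in[1/R,2/R]$. Since $\int\psi'=0$, we have
$$a_q=-\frac12\int_{\mathbb R}\psi'(u)\,h_{q+u}\,du\qquad\text{on }P_R .$$
Therefore $F\subseteq\frac12\|\psi'\|_1\operatorname{aco}(\mathcal Q|_{P_R})$. By (2.1), the set $S$ is $\gamma$-shattered by $\mathcal Q$ with $\gamma\asymp\tau$.

**From paraboloids to balls.** For each of the finitely many elements of $\mathcal Q|_S$, choose a polynomial $q$ that realizes it. After increasing $c$ slightly, no point of $S$ lies on the graph of $q$. For small $\epsilon>0$, the inequality
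$$\lambda(|X|^2+Y^2)+Y-\epsilon\,b\cdot X-\epsilon^2c\le0 \tag{3.6}$$
defines a ball. At the point $(X,Y)=(\epsilon x,\epsilon^2y)$ it reads $y+\epsilon^2\lambda y^2\le q(x)$.

If $\epsilon$ is small enough, this is equivalent to $y\le q(x)$ for all $(x,y)\in S$ and all chosen $q$. The image of $S$ under $(x,y)\mapsto(\epsilon x,\epsilon^2y)$ is then $\gamma$-shattered by balls. ∎

*Proof of Theorem 1.3.* For small $\gamma$, apply Theorem 3.4 with
$$R=\big\lfloor c'(\gamma^{-2}\log(2/\gamma))^{1/(d+1)}\big\rfloor,$$
where $c'$ is a small constant. For $\gamma$ bounded away from zero, a single point suffices. This proves the lower bound.

For the upper bound, let $\mathcal B$ consist of the polynomial inequalities of degree at most $D$, and let $\mathcal A$ consist of all Boolean functions of $k$ bits. If $n\ge2$ points are $\gamma$-shattered, then Lemma 3.1 and (2.2) give $n^{1+1/d}\lesssim\gamma^{-2}\log n$. This implies $\log n\lesssim\log(2/\gamma)$, and substituting back gives the claim. ∎

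**Remark 3.5 (The Role of the Radius).** The radius of (3.6) tends to $1/(2\lambda)$ as $\epsilon\to0$. After rescaling, balls with radii in $[1,3]$ therefore suffice for the lower bound. For balls of one fixed radius, Theorem 3.2 applies and there is no logarithm. The same example shows that the primal assumption in Theorem 3.2 cannot be dropped.

### 3.4 Lower Bound for Trees and Votes

Let $\mathcal S_k$ be the class of functions $(x,y)\mapsto\varphi(y-b\cdot x)$, where $b\in\mathbb R^{d-1}$ and $\varphi:\mathbb R\to\{\pm1\}$ is a step function with at most $k$ jumps. This class is closed under negation.

On a finite set, every element of $\mathcal S_k$ is a tree with at most $k$ parallel splits. For odd $k$ it is also a majority vote. Indeed, a function with $\nu$ jumps is the sum of $\nu$ alternately oriented halfspaces, plus one constant $\pm1$ if $\nu$ is even, and cancelling pairs fill the remaining votes.

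**Proposition 3.6.** For all $k\ge1$,
$$\mathrm{VC}_\gamma(\mathcal S_k)\gtrsim\min\big\{(k/\gamma)^{\frac{2d}{d+1}},\ \gamma^{-\frac{2d}{d-1}}\big\}.$$

*Proof.* Draw $R^{d-1}$ independent uniform slopes $b\in[0,1]^{d-1}$. For each of them take the $R$ layers with $\lambda=0$ and $c\in[R]$. This gives layers $a_1,\dots,a_M$ with $M=R^d\le N$. Let $G$ be their matrix of normalized correlations.

By Lemma 3.3(a) and (b), we can fix an outcome with $\operatorname{tr}G\ge3M/4$ and $\operatorname{tr}G^2\le CM$. As in the trace bound of [CL01], these two estimates force many large eigenvalues. If $m$ eigenvalues are at least $1/2$, the Cauchy–Schwarz inequality gives $3M/4\le M/2+\sqrt{CmM}$. Hence $m\gtrsim N$.

Let $F=\sum_j[-\frac12,\frac12]\,a_j$, and let $W$ be the matrix with columns $a_j$. The set $F+[0,\sigma]^N$ is a zonotope. Its volume is the sum of the absolute values of the maximal minors of $(W,\sigma I)$. By the Cauchy–Binet formula,
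$$\operatorname{vol}(F+[0,\sigma]^N)\ge\det(WW^{\top}+\sigma^2I)^{1/2}=\sigma^N\det(I+G)^{1/2}\ge(3/2)^{m/2}\sigma^N .$$
Moreover $\ell(F)\le M\sigma\le N\sigma$. Lemma 2.3 with $\tau=\sigma$ gives $S\subseteq P_R$ with $|S|\gtrsim R^d$ such that $\pi_SF$ contains a centered cube of side $\gtrsim\sigma$.

In an element of $F$, the layers with a common slope add up to a function $\varphi(y-b\cdot x)$ with $\|\varphi\|_\infty\le C$ and $\|\varphi'\|_1\le CR$. Lemma A.1, applied to the values of $y-b\cdot x$ on $P_R$, shows that
$$F\subseteq CR^{d-1}(R/k+1)\operatorname{aco}(\mathcal S_k|_{P_R}).$$
By (2.1), the set $S$ is $\gamma$-shattered whenever $\gamma\le c_1\min\{kR^{-(d+1)/2},R^{-(d-1)/2}\}$, for a constant $c_1>0$. We choose
$$R=\big\lfloor c'\min\{(k/\gamma)^{2/(d+1)},\gamma^{-2/(d-1)}\}\big\rfloor$$
with a small constant $c'$. If this $R$ is too small for Lemma 3.3, the claimed bound is a constant and a single point suffices. ∎

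*Proof of Theorem 1.2.* The upper bound is Theorem 3.2. The lower bound is known for halfspaces [AGHM21], and it is also the case $k=1$ of Proposition 3.6. ∎

*Proof of Theorem 1.4.*

**Lower bound.** Put $k_0=\lceil\gamma^{-2/(d-1)}\rceil$. If $k\le2(k_0+2)$, then $k/\gamma^2\lesssim\gamma^{-2d/(d-1)}$, and Proposition 3.6 gives the claim.

Otherwise, let $S$ be $\gamma$-shattered by $\mathcal S_{k_0}$, with $|S|\gtrsim\gamma^{-2d/(d-1)}\asymp k_0/\gamma^2$. We use $r=\lfloor(k-1)/(k_0+2)\rfloor\gtrsim k/k_0$ copies of $S$.

Represent each element of $\mathcal S_{k_0}|_S$ as $\varphi(y-b\cdot x)$, with no jump at a point of $S$. By adding at most two jumps, we arrange that $\varphi=-1$ near $\pm\infty$. The function then equals $-1$ plus a sum of an even number, at most $k_0+2$, of parallel halfspaces. This sum vanishes where $y-b\cdot x$ is large.

Choose distinct $p_1,\dots,p_r\in\mathbb R^{d-1}$ and define the affine bijections
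$$T_i(x,y)=\big(p_i+\epsilon x,\ |p_i|^2+2\epsilon\,p_i\cdot x+\epsilon^2y\big).$$
For $j\ne i$ and $(x,y)\in S$, the point $(x',y')=T_i^{-1}T_j(x,y)$ satisfies
$$y'-b\cdot x'=\epsilon^{-2}|p_i-p_j|^2+O(\epsilon^{-1}).$$
Only finitely many functions are involved. For small $\epsilon$, the copies $T_i(S)$ are therefore disjoint, and all hyperplanes used for one copy pass below all the other copies.

Now choose $f_1,\dots,f_r\in\mathcal S_{k_0}|_S$, and let $f$ equal $f_i\circ T_i^{-1}$ on $T_i(S)$. On the union of the copies, $f$ is the sum of the constant $-1$ and all the transported halfspaces. It is thus a majority vote of an odd number, at most $k$, of halfspaces.

It is also a tree with at most $k$ splits. For $i=1,\dots,r$, the tree tests the top hyperplane of copy $i$, if there is one. Below that hyperplane it evaluates $f_i\circ T_i^{-1}$, and above it passes to the next copy. After the last copy it outputs $-1$.

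The functions $f_i$ can be chosen independently and with either sign. By (2.1), the union of the copies is $\gamma$-shattered. It has $r|S|\gtrsim k/\gamma^2$ points.

**Upper bound.** Let $n\ge2$ points be $\gamma$-shattered. Theorem 3.2 and Lemma 3.1 give
$$n^{1+1/d}\lesssim k^2\gamma^{-2}\min\{k\log(2k),\log n\}.$$
Hence $\log n\lesssim\log(2k/\gamma)$ and $n\lesssim(k/\gamma)^{2d/(d+1)}\Lambda^{d/(d+1)}$.

Since $\Pi_{\mathcal H}(m)\le|\mathcal A|(Cm^d)^k$, the VC dimension of $\mathcal H$ is $O(k\log(2k))$. Proposition 2.1(iii) and (2.2) then give $n\lesssim k\log(2k)/\gamma^2$. As $\log(2k)\le\Lambda$, the two bounds together give $n\lesssim\Lambda\Psi$.

**Trees in the plane.** Place a finite set $P$ in the interior of a triangle. Given a tree in $\mathcal T_{2,k}$, shift its lines slightly so that they avoid $P$ and its values on $P$ do not change.

A convex polygon with $\nu$ vertices can be cut along diagonals into $\nu-2$ triangles, and each split increases the total of these numbers by at most two. The leaves thus decompose into at most $2k+1$ triangles. We assign each diagonal to one of its two adjacent triangles. On $P$, every piece is then an intersection of three halfplanes, so its indicator lies in $\operatorname{aco}(\mathcal T_{2,3}|_P)$.

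It follows that $\mathcal T_{2,k}|_P\subseteq(2k+1)\operatorname{aco}(\mathcal T_{2,3}|_P)$. By (2.1) and Theorem 1.2,
$$\mathrm{VC}_\gamma(\mathcal T_{2,k})\le\mathrm{VC}_{\gamma/(2k+1)}(\mathcal T_{2,3})\lesssim(k/\gamma)^{4/3}.$$
For $k\le\gamma^{-2}$, the right side equals $\Psi$. ∎

## 4 Consequences: Discrepancy, Entropy and Regression

**Corollary 4.1 (Combinatorial Discrepancy).** For $n\ge2$, the largest discrepancy of $n$ points in $\mathbb R^d$ has order

- $n^{1/2-1/(2d)}\sqrt{\log n}$ with respect to balls;
- $n^{1/2-1/(2d)}$ with respect to intersections of $k$ halfspaces, for every fixed $k$.

*Proof.* The upper bounds are Lemma 3.1 and Theorem 3.2. For balls, apply Theorem 3.4 with $R$ a large multiple of $n^{1/d}$, keep $n$ of the shattered points, and use (2.2). The second lower bound follows in the same way from Proposition 3.6 with $k=1$. ∎

In the plane, discs thus have discrepancy of order $n^{1/4}\sqrt{\log n}$, whereas triangles have discrepancy of order $n^{1/4}$.

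We next consider the real-valued ensembles $\mathcal F=\operatorname{aco}(\mathcal H)$. Let $\mathcal E(\mathcal F,t)$ be the supremum, over all probability measures $\mu$, of the logarithm of the $t$-packing number of $\mathcal F$ in $L^2(\mu)$. For $n$ independent observations $(X_i,f(X_i)+\xi_i)$, with $X_i\sim\mu$ and independent standard Gaussian noise, let
$$\mathcal R_n(\mathcal F)=\sup_\mu\ \inf_{\hat f}\ \sup_{f\in\mathcal F}\ \mathbb E\|\hat f-f\|^2_{L^2(\mu)} .$$

**Corollary 4.2 (Ensembles).** For fixed $d$ and $k$, the following orders are exact as $t\to0$ and $n\to\infty$.

| Base class | $\mathcal E(\mathcal F,t)$ | $\mathcal R_n(\mathcal F)$ |
|---|---|---|
| $\mathcal T_{d,k}$ or $\mathcal M_{d,k}$ | $t^{-\frac{2d}{d+1}}$ | $n^{-\frac{d+1}{2d+1}}$ |
| balls | $\big(t^{-2}\log\frac1t\big)^{\frac d{d+1}}$ | $n^{-\frac{d+1}{2d+1}}(\log n)^{\frac d{2d+1}}$ |

*Proof.* Let $v(t)$ be the fat-shattering dimension of $\mathcal F$, with gap $t$ between the two levels. Since $\mathcal F$ is symmetric and convex, $v(2\gamma)=\mathrm{VC}_\gamma(\mathcal H)$, and $v(t)=0$ for $t>2$.

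Rudelson and Vershynin [RV06, Theorem 1.3] show that
$$c\,v(2t)\le\mathcal E(\mathcal F,t)\le C\,v(ct),$$
provided that $v(at)\le v(t)/2$ for some $a>1$ and all $t>0$. The constants depend only on $a$. By Theorems 1.2 and 1.3, the condition holds for a large constant $a$. This gives the entropy.

Let $t_n^2$ be the claimed rate, so that $v(t_n)\asymp\mathcal E(\mathcal F,t_n)\asymp nt_n^2$. For $M$ functions $f_j$ and a target $f$, all bounded by $1$, aggregation gives an estimator with risk $O(\min_j\|f_j-f\|_{L^2(\mu)}^2+n^{-1}\log M)$ [Tsy03]. Applying this to a maximal $t_n$-packing proves the upper bound.

For the lower bound, let $\gamma$ be a small multiple of $t_n$. There is a $\gamma$-shattered set $P$ with $|P|\ge n\gamma^2$, and we take $\mu$ uniform on $P$. By (2.1), every vector in $\{\pm\gamma\}^P$ is the restriction of a function in $\mathcal F$. For neighboring vectors, the Kullback–Leibler divergence of the samples is $2n\gamma^2/|P|\le2$. Assouad's lemma [Tsy09] gives a risk of at least $c\gamma^2$. ∎

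## References

- [ACSZ23] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. *FOCS*, 2023.
- [AGHM21] N. Alon, A. Gonen, E. Hazan, S. Moran. Boosting simple learners. *STOC*, 2021.
- [AGM15] S. Artstein-Avidan, A. Giannopoulos, V. Milman. *Asymptotic Geometric Analysis, Part I*. AMS, 2015.
- [AHHM21] N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. *FOCS*, 2021.
- [Ale90] R. Alexander. Geometric methods in the study of irregularities of distribution. *Combinatorica* 10, 1990.
- [ARS99] N. Alon, L. Rónyai, T. Szabó. Norm-graphs: variations and applications. *J. Combin. Theory Ser. B* 76, 1999.
- [Bec87] J. Beck. Irregularities of distribution I. *Acta Math.* 159, 1987.
- [CL01] B. Chazelle, A. Lvov. A trace bound for the hereditary discrepancy. *Discrete Comput. Geom.* 26, 2001.
- [CLZ26] A. da Cunha, K. G. Larsen, L.-Y. Zou. Boosting and the expressive power of simple weak learners via the γ-VC dimension. arXiv:2610.10383, 2026.
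- [CMS95] B. Chazelle, J. Matoušek, M. Sharir. An elementary approach to lower bounds in geometric discrepancy. *Discrete Comput. Geom.* 13, 1995.
- [CW89] B. Chazelle, E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.* 4, 1989.
- [FS97] Y. Freund, R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. System Sci.* 55, 1997.
- [Gia97] A. Giannopoulos. On some vector balancing problems. *Studia Math.* 122, 1997.
- [GK91] S. W. Graham, G. Kolesnik. *Van der Corput's Method of Exponential Sums*. Cambridge University Press, 1991.
- [Glu89] E. D. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Math. USSR-Sb.* 64, 1989.
- [Hau95] D. Haussler. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* 69, 1995.
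- [JB14] A. Joseph, A. Barron. Fast sparse superposition codes have near exponential error probability for R < C. *IEEE Trans. Inform. Theory* 60, 2014.
- [Mat95] J. Matoušek. Tight upper bounds for the discrepancy of half-spaces. *Discrete Comput. Geom.* 13, 1995.
- [Mat97] J. Matoušek. On discrepancy bounds via dual shatter function. *Mathematika* 44, 1997.
- [Mat99] J. Matoušek. *Geometric Discrepancy: An Illustrated Guide*. Springer, 1999.
- [MWW93] J. Matoušek, E. Welzl, L. Wernisch. Discrepancy and approximations for bounded VC-dimension. *Combinatorica* 13, 1993.
- [Paj85] A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.
- [Roy14] T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.* 48, 2014.
- [RV06] M. Rudelson, R. Vershynin. Combinatorics of random processes and sections of convex bodies. *Ann. of Math.* 164, 2006.
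- [SV07] K. Schnass, P. Vandergheynst. Average performance analysis for thresholding. *IEEE Signal Process. Lett.* 14, 2007.
- [Tsy03] A. Tsybakov. Optimal rates of aggregation. *COLT*, 2003.
- [Tsy09] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- [Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Appendix

The first two proofs use the estimate
$$\sum_{i\le r/10}\binom ri\le(10e)^{r/10}<1.4^r. \tag{A.1}$$

*Proof of Lemma 2.2.* By the symmetry of $K$ and Jensen's inequality,
$$\mathbb P(g\in K+y)\ge e^{-|y|^2/2}\,\mathbb P(g\in K).$$
Summing over $y\in\{\pm\frac12\}^r$ shows that some point lies in at least $(2e^{-1/4})^r>1.5^r$ of the sets $K+y$. By (A.1), two of the corresponding vectors $y,y'$ differ in more than $r/10$ coordinates. Their difference lies in $2K\cap\{0,\pm1\}^r$. ∎

*Proof of Lemma 2.3.* Adding a coordinate segment of length $t$ to a compact convex set increases its volume by $t$ times the volume of its projection along that coordinate. By induction, every nonempty compact convex set $K\subseteq\mathbb R^I$ satisfies
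$$\operatorname{vol}(K+[0,t]^I)=\sum_{J\subseteq I}t^{|I|-|J|}\operatorname{vol}(\pi_JK), \tag{A.2}$$
where $\operatorname{vol}(\pi_\emptyset K)=1$.

Put $t=\kappa\tau$ and $\omega(J)=t^{-|J|}\operatorname{vol}(\pi_JF)$. Let $I\subseteq[N]$ maximize $\omega$, and write $s=|I|$ and $K=\pi_IF$. By (A.2) and the volume assumption,
$$e^{2\kappa N}\le\sum_{J\subseteq[N]}\kappa^{|J|}\omega(J)\le(1+\kappa)^N\omega(I).$$
Hence $\omega(I)\ge e^{\kappa N}$. In particular, $s\ge1$ and $\operatorname{vol}(K)>0$.

Jensen's inequality gives $\ell(K)\le\ell(F)\le\tau N$. By Urysohn's inequality, $\omega(I)\le(CN/(\kappa s))^s$. Using $\log u\le\sqrt u$, we obtain $\kappa N\le\sqrt{CsN/\kappa}$, that is, $s\ge\kappa^3N/C$.

By (A.2) and the maximality of $I$,
$$\operatorname{vol}\big(K-[0,t/4]^I\big)\le(5/4)^s\operatorname{vol}(K).$$
For $z\in\mathbb R^I$, consider the number of $u\in\{0,1\}^I$ with $z+tu/4\in K$. Its integral over $z$ is $2^s\operatorname{vol}(K)$, and it vanishes outside $K-[0,t/4]^I$. For some $z$ it is therefore at least $(8/5)^s$.

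By (A.1) and the Sauer–Shelah lemma, the corresponding vectors $u$ shatter a set $S\subseteq I$ with $|S|>s/10$. The convex set $\pi_SF$ thus contains a cube of side $t/4$. Being symmetric, it also contains the centered cube of the same side. ∎

**Lemma A.1 (Decomposition into Step Functions).** Let $k\ge1$, and let $\varphi\in\mathbb R^m$ satisfy $\max_i|\varphi_i|\le H$ and $\sum_i|\varphi_{i+1}-\varphi_i|\le T$. Let $\Sigma_k$ be the set of sign sequences of length $m$ with at most $k$ sign changes. Then
$$\varphi\in(T/k+3H)\operatorname{aco}(\Sigma_k).$$

*Proof.* Consider first a sign sequence with $\nu$ changes. Divide the changes into $l=\lceil\nu/k\rceil$ consecutive groups of size at most $k$. For each group, there is an element of $\Sigma_k$ with exactly these jumps. The sum of these $l$ elements differs from the given sequence by a constant of absolute value at most $l+1$. The sequence therefore lies in $(2\nu/k+3)\operatorname{aco}(\Sigma_k)$.

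For general $\varphi$, write
$$\varphi=\frac12\int_{-H}^H\operatorname{sgn}(\varphi-u)\,du .$$
The number $\nu(u)$ of sign changes of the integrand satisfies $\int\nu(u)\,du\le T$. Integrating the previous bound proves the claim. ∎
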